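# Leave-One-Out Invariance and Calibration Characterize Uniform Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete diffusion network makes one prediction per token, and nothing forces these predictions to come from a single joint distribution. For Uniform Diffusion Models (UDM), Gourevitch et al. point out a necessary condition: the leave-one-out prediction at a position must ignore the token at that position. A second necessary condition is calibration: the denoiser must correctly predict each output token of the network's own continuous-time sampler. We prove that these two one-token conditions are also sufficient. A network satisfying both is the exact denoiser of a unique distribution at all noise levels.

We then bound the per-token KL divergence between the early-stopped sampler and the exact diffusion of its own output law. Up to an initialization term, the bound is linear in the drift of the denoiser for every leave-one-out invariant network. For networks of bounded influence, invariant or not, it is controlled by the average sensitivity and calibration error. The constants depend on the vocabulary, the time interval and the influence bound, but not on the sequence length. We show that the influence bound cannot be dropped, and that the characterization is false for masked diffusion.

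## 1 Introduction

Discrete diffusion models generate sequences by reversing a token-wise corruption process [1, 2, 3]. In Masked Diffusion Models (MDM) the corruption erases tokens [4], and in UDM it resamples them. The trained network is routinely treated as the posterior of some distribution. It is converted between parameterizations, used inside Gibbs correctors, and used to evaluate likelihoods. Yet a generic network is the posterior of no distribution. Its conditionals can disagree across pairs of positions, and its predictions can disagree across noise levels.

Gourevitch et al. [5] show that the usual UDM parameterization targets the *leave-one-out* (LOO) posterior, which predicts a clean token from all the other noisy tokens. An exact network is therefore *hollow*: its $\ell$-th output ignores its $\ell$-th input. They propose the sensitivity to this input as a diagnostic of suboptimality. Hollowness alone says nothing about how different positions or times fit together, so we ask what must be added to make the diagnostic complete.

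**Contributions.** We show that it is enough to add calibration of the one-token predictions along the model's own continuous-time sampler. For uniform noise, and for resampling from any law with full support, a network is exact if and only if it is hollow and calibrated (Theorem 1). Neither hypothesis compares two positions. All the pairwise compatibility relations follow from them through a sum-of-squares identity.

We next prove two quantitative versions whose per-token constants do not depend on the length. Theorem 2 covers every hollow network and measures miscalibration by the instantaneous drift of the denoiser. Theorem 3 covers networks of bounded influence and uses only the average sensitivity and calibration error on generated samples. Neither result assumes that the output law mixes rapidly or has weak dependence.

Finally, we delimit these results. A masked model can be hollow and calibrated while being far from any exact model. Calibration alone is insufficient for UDM, and Theorem 3 fails without its influence bound.

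**Notation.** Sequences are $x\in[K]^L$ with $K\ge2$, and $\Delta_K$ is the simplex. We write $x^\ell$ for the $\ell$-th token and $x^{-\ell}$ for the others. A *move* $u=(\ell,b)$ replaces the $\ell$-th token by $b$, and its result is $x^u$ or $x^{\ell\to b}$. We allow $b=x^\ell$. When moves $u$ and $v$ appear together, they act on different positions. Logarithms are natural and $h$ is the binary entropy.

## 2 Preliminaries on uniform diffusion models

In the forward process, each token is independently resampled at rate one from $\pi\in\Delta_K$. Except in Section 4.1, we assume that $\pi$ has full support and set $\kappa=1/\min_b\pi(b)$. UDM is the case of uniform $\pi$, where $\kappa=K$. The schedule is $\alpha_t=e^{-t}$ for $t>0$; other schedules are time changes. A token goes from $z$ to $b$ in time $t$ with probability $\pi(b)k_t(z,b)$, where

$$k_t(z,b)=1-\alpha_t+\alpha_t\mathbf 1\{z=b\}/\pi(b).$$

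Any two values of $k_t$ have ratio at most $M_t=1+\kappa/(e^t-1)$.

**Networks.** A *network* is any family $\nu_t^\ell(\cdot|x)\in\Delta_K$ that is $C^1$ in $t>0$. The conversion formulas of [5] associate with it

$$g_t^\ell(b|x)=\sum_z\nu_t^\ell(z|x)k_t(z,b),\qquad s_{(\ell,b)}(x)=\frac{g_t^\ell(b|x)}{g_t^\ell(x^\ell|x)},\qquad d_t^\ell(z|x)=\frac{\nu_t^\ell(z|x)k_t(z,x^\ell)}{g_t^\ell(x^\ell|x)}.\tag{1}$$

We call $s$ the score and $d$ the denoiser, and we often omit $t$. The map $\nu\mapsto d$ is invertible, so networks that output a denoiser are covered as well.

The network is *exact* if, for some $p_0$, $\nu_t^\ell(\cdot|x)$ is the law of $X_0^\ell$ given $X_t^{-\ell}=x^{-\ell}$ under the forward process started from $p_0$. In that case $\pi g_t^\ell$ is the one-site conditional of the marginal $p_t$, and $d_t^\ell$ is the law of $X_0^\ell$ given $X_t=x$ [5].

**The sampler.** The continuous-time sampler runs backward in $t$ and makes the move $u=(\ell,b)$ at rate $\rho_u(x)=\pi(b)s_u(x)$. It is the small-step limit of the bridge plug-in sampler. Its space-time generator is

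$$\mathcal Af=-\partial_tf+\sum_u\rho_u(x)\,[f(x^u)-f(x)].$$

We write $\mathcal A_\ell$ for the same operator with the moves at position $\ell$ removed.

**The two conditions.** The *sensitivity* and the *drift* at position $\ell$ are

$$\eta_t^\ell(x)=\max_{b,c}\big\|\nu_t^\ell(\cdot|x^{\ell\to b})-\nu_t^\ell(\cdot|x^{\ell\to c})\big\|_1,\qquad D_t^\ell(\cdot|x)=\mathcal Ad_t^\ell(\cdot|x).$$

The network is *hollow* if $\eta\equiv0$. It is *calibrated* if its own sampler satisfies

$$\mathbb E\big[d_r^\ell(\cdot|X_r)\,\big|\,X_t=x\big]=d_t^\ell(\cdot|x)\qquad\text{for all }0<r<t,\ x,\ \ell.$$

In words, if we stop at time $r$ and draw each output token from the denoiser, then $d_t^\ell$ was the correct forecast of that token. By Dynkin's formula, calibration is equivalent to $D\equiv0$. Neither condition refers to data.

## 3 Characterizing the denoisers of uniform diffusion

### 3.1 The exact characterization

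> **Theorem 1.** Let $\pi$ have full support. A network is exact if and only if it is hollow and calibrated. The distribution $p_0$ is then unique.

The proof is given in Appendix A. For such a network, the sampler started from $p_T$ is the time reversal of a forward process, and the single-site Gibbs corrector of [5] preserves its marginals.

The difficulty is to show that the conditionals at different positions are compatible. For a hollow network, set

$$G_{uv}(x)=\log\frac{s_u(x)\,s_v(x^u)}{s_v(x)\,s_u(x^v)}.\tag{2}$$

This compares the two orders in which $u$ and $v$ can be applied, and compatibility means $G\equiv0$. At each state these are of order $L^2$ constraints, whereas our hypotheses give only of order $L$. The next result explains why they suffice.

> **Proposition 1.** For every hollow network and all $t>0$ and $x$,
> $$\sum_{u,v}\rho_u\rho_v\,(\cosh G_{uv}-1)\ \le\ 2M_t^3\sum_{\ell}\max_b\big\|D_t^\ell(\cdot|x^{\ell\to b})\big\|_1 .$$

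The left side is in fact equal to a linear combination of drifts (Lemmas 1 and 2). Incompatibilities between different pairs of positions therefore cannot cancel. Each one contributes with the same sign to the miscalibration of single tokens.

### 3.2 Approximate invariance and calibration

Fix $0<\delta<T$. Let $Q$ be the law of the sampler's path on $[\delta,T]$, started from $X_T\sim\pi^{\otimes L}$, and let $\hat p$ be the law of $X_\delta$. Let $P$ be the forward process started from $\hat p$ at time $\delta$. We measure inconsistency by

$$\mathrm{Gap}=\frac1L\,\mathrm{KL}(Q\|P).$$

This quantity controls the distance to an exact model. If $\hat\rho$ denotes the reverse rates of $P$, Girsanov's formula gives

$$\frac1L\,\mathbb E\int_\delta^T\sum_u\Big(\rho_u\log\frac{\rho_u}{\hat\rho_u}-\rho_u+\hat\rho_u\Big)(X_t)\,dt\ \le\ \mathrm{Gap}.$$

It also controls likelihood evaluation. The sampler accumulates a log-weight $W$, defined in (8), and $W+\log\pi^{\otimes L}(X_\delta)$ estimates $\log\hat p(X_\delta)$ with mean absolute error at most $L\,\mathrm{Gap}+1$.

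Starting at a finite time $T$ contributes the term $\iota_T=4\kappa^3/(e^T-1)^2$ to our bounds. The first bound uses

$$\mathrm{Drift}=\frac1L\sum_\ell\int_\delta^T\mathbb E\max_b\big\|D_t^\ell(\cdot|X_t^{\ell\to b})\big\|_1\,dt .$$

> **Theorem 2.** For every hollow network and every $L$,
> $$\mathrm{Gap}\ \le\ 22\,\kappa M_\delta^4\,\mathrm{Drift}+\iota_T .$$

Standard transformers are not hollow, and calibration is more naturally measured against the final output than through a derivative. We therefore define

$$e_t^\ell(\cdot|x)=d_t^\ell(\cdot|x)-\mathbb E\big[d_\delta^\ell(\cdot|X_\delta)\,\big|\,X_t=x\big]$$

and

$$\mathrm{Sens}=\sup_{t\in[\delta,T]}\frac1L\sum_\ell\mathbb E\,\eta_t^\ell(X_t),\qquad \mathrm{Cal}^2=\sup_{t\in[\delta,T]}\frac1L\sum_\ell\mathbb E\,\big\|e_t^\ell(\cdot|X_t)\big\|_1^2 .$$

The first is a version of the diagnostic of [5], evaluated on generated trajectories. By Pinsker's inequality, $\mathrm{Cal}^2$ is at most twice the largest per-token excess cross-entropy of the denoiser on its own outputs.

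Let $I_{\ell j}=\max_c\|\nu_t^\ell(\cdot|x^{j\to c})-\nu_t^\ell(\cdot|x)\|_1$ be the influence of input $j$ on output $\ell$. We use the following assumption, in which $B$ need not be small.

**(A1)** *Bounded influence.* For all $t\in[\delta,T]$, $x$ and $\ell$,
$$\|\partial_t\nu_t^\ell(\cdot|x)\|_1+\sum_{j\ne\ell}(I_{\ell j}+I_{j\ell})\le B.$$

> **Theorem 3.** Under (A1), there is a constant $C$ depending only on $\pi,\delta,T,B$ such that, for every $L$,
> $$\mathrm{Gap}\ \le\ C\sqrt{\mathrm{Sens}+\mathrm{Cal}}+\iota_T .$$

The proofs are given in Appendices B and C. Given the output, the forward process is a product of $L$ token paths, however complicated $\hat p$ is. It is thus enough to bound the effect on $W$ of replacing one token path. This effect is a sum of pairwise incompatibilities and drift terms, which the identity behind Proposition 1 controls.

## 4 Limits of the characterization

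### 4.1 Masked diffusion

In MDM, each position is revealed at an independent random time, with a value drawn from the current prediction, and is never revised. We define Gap as above, over the whole generation.

> **Proposition 2.** For every even $L$, there is a masked model on two clean symbols that is hollow, calibrated and of bounded influence, and has $\mathrm{Gap}=\frac12(\log2-h(1/4))>0.06$.

The proof is given in Appendix D. Theorem 1 applies as soon as $\pi$ has full support, even if most of its mass is on the mask. The difference comes from revision. When tokens can be revised, the probability that a token survives depends on its LOO prediction, so calibration tests that prediction. In MDM a visible token survives whatever the network predicts.

**Remark.** The missing test can be imposed directly. Consider a time-independent masked network with positive predictions $\nu_u(x)$, indexed by the unmasking moves. Suppose that the reciprocal of the LOO probability of each visible token has zero drift. At the state $x^u$, this reads

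$$\sum_v\nu_v(x^u)\Big(\frac{\nu_u(x)}{\nu_u(x^v)}-1\Big)=0 .$$

Since $\sum_v\nu_v(x^u)=\sum_v\nu_v(x)$, we get $\sum_v\nu_v(x)(e^{G_{uv}}-1)=0$, with $G$ defined by (2) from $\nu$. Summing against $\nu_u(x)$ gives $\sum_{u,v}\nu_u\nu_v(\cosh G_{uv}-1)=0$. All decoding orders then generate the same law.

### 4.2 The role of the hypotheses

> **Proposition 3.** Consider UDM with $K=2$. For each $\delta>0$ there is $c>0$ such that the following hold for every $T>\delta+2$.
>
> (a) For every $L$, some calibrated network satisfies (A1) with $B$ independent of $L$ and has $\mathrm{Gap}\ge c$.
>
> (b) For every $\varepsilon>0$, there are $L$ and a hollow network with $\mathrm{Cal}\le\varepsilon$ and $\mathrm{Gap}\ge c$.

The proof is given in Appendix D. Since $c$ does not depend on $T$, neither the sensitivity term nor (A1) can be removed from Theorem 3. The network in (b) confines its miscalibration to the short decoding transition of a random code. Drift registers such a transition, whereas Cal does not.

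## 5 Related Works

**Leave-one-out denoisers.** LOO targets and hollow transformers were introduced in discrete diffusion by Sun et al. [6] and used for correctors in [7]; see [8] for a recent architecture. The conversions (1) and the sensitivity diagnostic are taken from [5]; see also [9]. Sampling guarantees such as [10, 11] assume that the network is close to the posterior of a given data distribution. We instead give conditions on the network alone under which such a distribution exists.

**Self-consistent diffusion models.** The closest result is due to Daras et al. [12], who introduced the martingale condition that we call calibration. For Gaussian diffusion, they show that it characterizes denoisers when the score is also assumed to be a gradient field. Lai et al. [13] regularize with the related score Fokker–Planck equation. For a hollow network, the discrete counterpart of the gradient assumption is $G\equiv0$. In Theorem 1 it is a conclusion, and to our knowledge this implication is new.

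**Compatibility of conditionals.** Recovering a joint law from conditionals with $G\equiv0$ is Brook's argument [14, 15]. Incompatible learned conditionals are studied for dependency networks [16] and masked language models [17]. Conforti and Léonard [18] characterize jump processes that share their bridges through cycle and arc characteristics, which play the roles of our $G$ and $R$.

**Path weights.** The weight $W$ is a standard object in nonequilibrium sampling; see [19] for the discrete setting with a prescribed energy. Divergences such as Gap can be bounded numerically by bidirectional Monte Carlo [20]. Our results identify one-token properties that force them to be small. The entropy inequality in Appendix B is the symmetrized form of the entropy method [21].

## 6 Conclusion

For uniform diffusion, LOO invariance and one-token calibration along the continuous-time sampler are equivalent to being an exact denoiser. Their sufficiency is stable, with per-token constants independent of the length, when the network is hollow with small drift or has bounded influence. The same two conditions are insufficient for masked diffusion.

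**Limitations and future work.** Our results compare a model with its own output law. They do not show that this law is close to the data, and they do not explain the generative frontiers observed in [5]. We treat only the continuous-time sampler. The constant in Theorem 2 is polynomial in $\kappa$ and $1/\delta$, and the one in Theorem 3 can be exponential in its parameters, so neither is numerically useful at the vocabulary sizes of language models. Better constants, finite-step samplers and an empirical study of drift as a regularizer remain open.

## Appendix Outline

Appendix A proves the sum-of-squares identity, Proposition 1 and Theorem 1. Appendix B bounds Gap by one-token quantities and proves Theorem 2. Appendix C proves Theorem 3, and Appendix D gives the counterexamples.

## A The sum-of-squares identity

Fix $x$ and a move $u=(\ell,b)$. Write $a=x^\ell$, $y=x^u$ and $\bar u=(\ell,a)$, and drop the index $\ell$ from $\nu,g,d,D$.

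The symbol $O(\eta)$ denotes a term bounded by $C\eta_t^\ell(x)$, where $C$ depends only on $\pi$ and a lower bound on $t$. Since $g\ge1-\alpha_t$, replacing $\nu(\cdot|x^{\ell\to c})$ by $\nu(\cdot|x)$ in (1) produces such a term. All these terms vanish for a hollow network.

Define the residuals

$$R_u(x)=\frac{\mathcal A_\ell s_u(x)}{s_u(x)}+\frac1{g(b|x)}-\frac1{g(a|x)},\qquad \bar R_u(x)=R_{\bar u}(y).$$

**Lemma 1.** With $w(z)=k_t(z,b)/k_t(z,a)$,

$$s_uR_u=\sum_zw(z)D(z|x)+O(\eta).\tag{3}$$

In particular, a hollow network satisfies $|R_u(x)|\le M_t^2\|D(\cdot|x)\|_1$.

*Proof.* Unless indicated, quantities are evaluated at $x$. We have $\sum_c\pi(c)k_t(z,c)=\sum_c\pi(c)g(c)=1$. Hence the moves at position $\ell$ contribute to $\mathcal Ad(z)$ the term

$$\sum_c\pi(c)\frac{g(c)}{g(a)}\Big[\frac{\nu(z)k_t(z,c)}{g(c)}-d(z)\Big]+O(\eta)=\frac{\nu(z)-d(z)}{g(a)}+O(\eta).$$

Therefore $\mathcal A_\ell d=D-(\nu-d)/g(a)+O(\eta)$.

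Next, $s_u=\sum_zw(z)d(z)$, and $w$ is unchanged by moves at other positions. From $\partial_tk_t=1-k_t$ we get $\partial_tw(z)=(1-w(z))/k_t(z,a)$. Writing $\langle\cdot,\cdot\rangle$ for the sum over $z$,

$$\begin{aligned}\mathcal A_\ell s_u&=\langle w,\mathcal A_\ell d\rangle-\langle\partial_tw,d\rangle\\&=\langle w,D\rangle-\frac{\langle w,\nu\rangle-s_u}{g(a)}-\frac{1-\langle w,\nu\rangle}{g(a)}+O(\eta)\\&=\langle w,D\rangle+\frac{s_u-1}{g(a)}+O(\eta).\end{aligned}$$

Since $s_u/g(b)=1/g(a)$, this is (3). The final bound uses $w\le M_t$ and $1/s_u\le M_t$. ∎

For a move $v$ at another position, set

$$A_{uv}=\frac{s_u(x^v)}{s_u(x)},\qquad \bar A_{uv}=\frac{s_{\bar u}(y^v)}{s_{\bar u}(y)},\qquad G_{uv}=\log(A_{vu}\bar A_{uv}),\qquad \sigma_u=\log\big(s_u(x)s_{\bar u}(y)\big).$$

We have $\sigma_u=O(\eta)$. For a hollow network $\bar A_{uv}=1/A_{uv}$, so $G$ agrees with (2) and is antisymmetric. Let $\phi(z)=e^z-1-z\ge0$.

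**Lemma 2.** For every network, with $\ell$ the position of $u$,

$$\sum_{u,v}\rho_u\rho_v\,\phi(G_{uv})=\sum_u\rho_u\big[R_u+\bar R_u-\mathcal A_\ell\sigma_u+O(\eta)\big].\tag{4}$$

*Proof.* Since $\rho_v(y)=\rho_v(x)A_{vu}$, the definitions give

$$R_u=-\partial_t\log s_u(x)+\sum_v\rho_v(A_{uv}-1)+\frac1{g(b|x)}-\frac1{g(a|x)},\tag{5}$$

$$\bar R_u=-\partial_t\log s_{\bar u}(y)+\sum_v\rho_vA_{vu}(\bar A_{uv}-1)+\frac1{g(a|y)}-\frac1{g(b|y)},\tag{6}$$

$$\mathcal A_\ell\sigma_u=-\partial_t\sigma_u+\sum_v\rho_v\log(A_{uv}\bar A_{uv}).$$

The four reciprocals sum to $O(\eta)$. Using $\log\bar A_{uv}=G_{uv}-\log A_{vu}$, we obtain

$$R_u+\bar R_u-\mathcal A_\ell\sigma_u=\sum_v\rho_v\big[(A_{uv}-\log A_{uv})-(A_{vu}-\log A_{vu})+\phi(G_{uv})\big]+O(\eta).$$

Multiply by $\rho_u$ and sum over $u$. The first two terms in the bracket cancel when $u$ and $v$ are exchanged. ∎

**Proof of Proposition 1.** For a hollow network, $\sigma=0$ and $G$ is antisymmetric. Thus (4) becomes

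$$\sum_{u,v}\rho_u\rho_v\,\phi(G_{uv})=\sum_{u,v}\rho_u\rho_v(\cosh G_{uv}-1)=\sum_u\rho_u(R_u+\bar R_u).\tag{7}$$

Apply Lemma 1 at $x$ and at $y$, and use $\sum_b\rho_{(\ell,b)}=1/g(a)\le M_t$. ∎

**Proof of Theorem 1.** An exact network is hollow by definition. Its sampler has the transitions of the reversed forward process, so it is calibrated by the Markov and tower properties.

Conversely, let the network be hollow and calibrated. Then $R\equiv0$ by Lemma 1. Since all $\rho_u$ are positive, (7) gives $G\equiv0$.

*A distribution at each time.* Fix a reference sequence. Let $f_t(x)$ be the product of the scores along the path that turns it into $x$, in the order $1,\dots,L$. Append a move $u=(\ell,b)$ to this path. Since $G=0$, we can commute $u$ past the moves at later positions without changing the product. By hollowness, we can then merge it with the move at position $\ell$. Hence $s_u(x)=f_t(x^u)/f_t(x)$. Normalize $f_t$ so that $p_t=f_t\,\pi^{\otimes L}$ is a probability. Its one-site conditionals are $\pi g_t^\ell$.

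*Agreement across times.* Let

$$\Theta_t(x)=\sum_{j,c}\pi(c)\big(s_{(j,c)}(x)-1\big)=\sum_j\Big(\frac1{g^j(x^j|x)}-1\Big).$$

Since $A_{uv}=A_{vu}$, equation (5) with $R_u=0$ reads $\partial_t\log s_u(x)=\Theta_t(x^u)-\Theta_t(x)$. Thus $\partial_t\log f_t-\Theta_t$ is constant in $x$. Both $\partial_tf_t$ and $f_t\Theta_t$ have mean zero under $\pi^{\otimes L}$, so this constant is zero. We obtain

$$\partial_tf_t(x)=\sum_{j,c}\pi(c)\big[f_t(x^{j\to c})-f_t(x)\big],$$

which is the forward equation for densities with respect to $\pi^{\otimes L}$.

So $p_t$ is $p_r$ noised for time $t-r$. Letting $r\to0$ along a subsequence, $p_t$ is the noised version of a probability $p_0$. The conditionals of $p_t$ are $\alpha_t\nu^{p_0}+(1-\alpha_t)\pi$, where $\nu^{p_0}$ is the LOO posterior of $p_0$. They also equal $\pi g=\alpha_t\nu+(1-\alpha_t)\pi$, so $\nu=\nu^{p_0}$. Finally, $p_0$ is unique because positive conditionals determine $p_t$, and $p_t\to p_0$ as $t\to0$. ∎

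## B Replacing one token path

Let $U$ be the stationary forward process on $[\delta,T]$. It is reversible, so in backward time it makes the move $(\ell,b)$ at rate $\pi(b)$. By Girsanov's formula, $dQ/dU=e^W$ with $W=W_\delta$ and

$$W_t(\gamma)=\sum_{\text{jumps of }\gamma\text{ in }(t,T]}\log s_u(x)-\int_t^T\Theta_r(\gamma_r)\,dr.\tag{8}$$

Each jump is read in backward time, from $x$ to $x^u$. It follows that

$$\log\frac{dQ}{dP}=W+\log\pi^{\otimes L}(X_\delta)-\log\hat p(X_\delta).$$

The negative part of a log-likelihood ratio has mean at most $1/e$, which gives the likelihood statement of Section 3.2.

Fix $\ell$. Let $X\sim Q$, and let $\xi$ be an independent stationary one-token chain. Let $Y$ be $X$ with its $\ell$-th token path replaced by $\xi$. We evaluate the quantities of Appendix A at $x=X_t$ and $u=(\ell,\xi_t)$. All time integrals below are over $[\delta,T]$.

**Lemma 3.** For every network, with $C$ depending only on $\pi$ and $\delta$,

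$$\mathrm{Gap}\le\iota_T+\frac\kappa L\sum_\ell\Big\{\mathbb E\!\int\sum_v\rho_v\big[4G_{uv}^2+2\phi(G_{uv})\big]dt+2\,\mathbb E\Big|\!\int\bar R_u\,dt\Big|+C\,\mathbb E\!\int\eta_t^\ell\,dt\Big\}.$$

*Proof. Step 1: tensorization.* Given $X_\delta=x$, the law $P$ is a product $F_x$ of token paths, and $Q$ is proportional to $e^WF_x$. All moments used below are finite, because $|W|$ grows at most linearly in the number of jumps.

Write $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. For a product measure, $\mathrm{Ent}f\le\sum_\ell\mathbb E\,\mathrm{Ent}_\ell f$, where $\mathrm{Ent}_\ell$ acts on the $\ell$-th factor only [21]. Let $W'$ be $W$ with that factor independently resampled, and put $\psi(z)=\min(|z|,z^2)$. By Jensen's inequality and symmetry,

$$\mathrm{Ent}_\ell\,e^W\le\mathrm{Cov}_\ell(e^W,W)=\mathbb E_\ell\big[(e^W-e^{W'})(W-W')\mathbf 1\{W>W'\}\big]\le\mathbb E_\ell\big[e^W\psi(W-W')\big].$$

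The resampled path has the law of $\xi$ conditioned on $\xi_\delta=x^\ell$, an event of probability at least $1/\kappa$. Dividing by $\mathbb E_{F_x}e^W$ and averaging over $x\sim\hat p$ gives

$$\mathrm{KL}(Q\|P)\le\kappa\sum_\ell\mathbb E\big[\mathbf 1\{Y_\delta=X_\delta\}\,\psi(W(Y)-W(X))\big]\le\kappa\sum_\ell\mathbb E\,\psi(Z_\delta),\tag{9}$$

where $Z_t=W_t(Y)-W_t(X)+\log s_{\bar u}(Y_t)$. The last step uses $s_{\bar u}(Y_\delta)=1$ when $Y_\delta=X_\delta$.

*Step 2: evolution of $Z$.* We follow $Z$ backward in time.

- A move $v$ at another position changes $Z$ by $\log A_{vu}+\log\bar A_{uv}=G_{uv}$.
- A jump of $\xi$ from $b$ to $c$ adds $\log\frac{g(c)}{g(b)}+O(\eta)$ to $W_t(Y)$. It adds the opposite amount, up to $O(\eta)$, to $\log s_{\bar u}$. The net change is $O(\eta)$, and the same holds for a jump of $X^\ell$. These jumps have bounded total rate.
- Between jumps, $Z$ changes at rate $\Theta(x)-\Theta(y)-\partial_t\log s_{\bar u}(y)$.

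For the last case, note that

$$\Theta(y)-\Theta(x)=\sum_v\rho_v(A_{vu}-1)+\frac1{g(b|y)}-\frac1{g(a|x)}.$$

By (6), the rate between jumps is therefore $\bar R_u-\sum_v\rho_v(e^{G_{uv}}-1)+O(\eta)$.

Let $N$ be the compensated sum of the jumps $G_{uv}$. Then $Z_\delta=z_1+z_2$, where$$z_1=\log s_{\bar u}(Y_T)+N,\qquad z_2=\int\bar R_u\,dt-\int\sum_v\rho_v\phi(G_{uv})\,dt+J,$$

and $\mathbb E|J|\le C\,\mathbb E\int\eta_t^\ell\,dt$. The martingale isometry gives

$$\mathbb Ez_1^2\le\log^2M_T+\mathbb E\int\sum_v\rho_vG_{uv}^2\,dt.$$

Distinguishing which of $|z_1|$ and $|z_2|$ is larger shows that $\psi(z_1+z_2)\le4z_1^2+2|z_2|$. Insert this in (9) and use $4\kappa\log^2M_T\le\iota_T$. ∎

**Proof of Theorem 2.** Write $M=M_\delta$, and let

$$\Sigma=\mathbb E\int\sum_{u,v}\rho_u\rho_v(\cosh G_{uv}-1)\,dt.$$

Proposition 1 gives $\Sigma\le2M^3L\,\mathrm{Drift}$.

The variable $\xi_t$ has law $\pi$ and is independent of $X_t$, and $\pi(b)\le M\rho_{(\ell,b)}$. By (7) and $z^2\le2(\cosh z-1)$, the first terms in the braces of Lemma 3 sum over $\ell$ to at most $10M\Sigma$. By Lemma 1, the second terms sum to at most $2M^2L\,\mathrm{Drift}$. The third terms vanish. The total is at most $22M^4L\,\mathrm{Drift}$. ∎

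## C Networks of bounded influence

Here $C$ denotes constants depending only on $\pi,\delta,T,B$. Fix $\ell$, and let $\mathcal B$ be the space-time generator of the Markov process $(X,\xi)$. For functions of $(t,x,b)$, let $\Gamma(f,f')$ be the sum over jumps of the rate times the product of the increments, and put $\Gamma f=\Gamma(f,f)$. Then

$$\mathcal B(ff')=f\mathcal Bf'+f'\mathcal Bf+\Gamma(f,f').$$

Call $\omega$ *regular* if it is a function of $(t,x^\ell,b,\nu_t^\ell(\cdot|x),\nu_t^\ell(\cdot|y))$ whose values and first derivatives are bounded by $C$. The total jump rate at each position is at most $M_\delta$. Hence (A1) gives $|\mathcal B\omega|\le C$ and $\Gamma\omega\le C$.

The next lemma shows that a small function has a small time-integrated drift, even when its instantaneous drift is not small.

**Lemma 4.** Let $f$ be $C^1$ in $t$, with $|f|\le C$ and $|\mathcal Bf|\le C(1+\sqrt{\Gamma f})$. Put $\theta(f)=\mathbb E|f_\delta|+\mathbb E|f_T|+\int\mathbb E|f_t|\,dt$. Then, for regular $\omega$,

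$$\mathbb E\int\Gamma f\,dt\le C\theta(f),\qquad \mathbb E\Big|\int\omega\,\mathcal Bf\,dt\Big|\le C\sqrt{\theta(f)}.$$

*Proof.* Dynkin's formula for $f^2$ gives

$$\mathbb E\int\Gamma f\le\mathbb Ef_\delta^2+C\,\mathbb E\int|f|(1+\sqrt{\Gamma f})\le C\theta(f)+\tfrac12\mathbb E\int\Gamma f,$$

which proves the first bound.

For the second, write $\omega\mathcal Bf=\mathcal B(\omega f)-f\mathcal B\omega-\Gamma(\omega,f)$. The last two terms are bounded by $C|f|+C\sqrt{\Gamma f}$. The integral of $\mathcal B(\omega f)$ equals two boundary terms minus a martingale. That martingale has second moment

$$\mathbb E\int\Gamma(\omega f)\le C\,\mathbb E\int(\Gamma f+f^2)\le C\theta(f).$$

We conclude by Cauchy–Schwarz and $\theta(f)\le C$. ∎

**Proof of Theorem 3.** A move $v$ at position $j$ satisfies $|A_{vu}-1|\le CI_{j\ell}$. Thus (A1) gives

$$\sum_v\rho_v(A_{vu}-1)^2\le C.\tag{10}$$

*Step 1: calibration at $Y$.* Let $\Pi$ be the law of $(X^{-\ell},X^\ell,\xi)$, and let $\Pi'$ be its image when the last two components are exchanged. Under $\Pi'$, the path $Y$ has law $Q$.

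The two chains have the same initial law. Their rates $\lambda,\lambda'$ satisfy $\sum(\lambda-\lambda')^2/\lambda'\le C$. This follows from (10) for the other positions, and from the bounds on the score for the two exchanged components. The square of the likelihood ratio $d\Pi/d\Pi'$ has drift equal to itself times this sum, so its mean under $\Pi'$ is at most $e^{CT}$. By Cauchy–Schwarz,

$$\mathbb E\|e_t^\ell(\cdot|Y_t)\|_1\le C\big(\mathbb E\|e_t^\ell(\cdot|X_t)\|_1^2\big)^{1/2}.$$

Let $\theta_\ell=\theta\big(\eta^\ell(x)+\|e^\ell(\cdot|x)\|_1+\|e^\ell(\cdot|y)\|_1\big)$. Then

$$\frac1L\sum_\ell\theta_\ell\le C(\mathrm{Sens}+\mathrm{Cal}).\tag{11}$$

*Step 2: integrated residuals.* Kolmogorov's backward equation gives $\mathcal Ae^\ell=D^\ell$. Moreover $\|D^\ell\|_1\le C$, since $d^\ell$ is regular. We apply Lemma 4 to three kinds of functions.

- For $f=e^\ell(z|x)$, we have $\mathcal Bf=D^\ell(z|x)$.
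- For $f=e^\ell(z|y)$, we have
$$D^\ell(z|y)-\mathcal Bf=\sum_v\rho_v(A_{vu}-1)\,\Delta_vf+\sum_c\pi(c)\big(s_{(\ell,c)}(y)-1\big)\,\Delta_cf,$$
where $\Delta_v$ and $\Delta_c$ are the increments under $v$ and under a jump of $\xi$ to $c$. By (10) and Cauchy–Schwarz, this is at most $C\sqrt{\Gamma f}$ in absolute value.
- The function $f=\sigma_u$ is regular. It satisfies $\sigma_u=O(\eta)$ and $\mathcal B\sigma_u=\mathcal A_\ell\sigma_u+O(\eta)$.

Each of them meets the hypotheses of Lemma 4, with $\theta(f)\le C\theta_\ell$. By (3), $R_u$ and $\bar R_u$ are combinations of the $D^\ell(z|x)$ and $D^\ell(z|y)$ with regular coefficients, up to $O(\eta)$. Hence, for every regular $\omega$,

$$\mathbb E\Big|\int\omega R_u\,dt\Big|+\mathbb E\Big|\int\omega\bar R_u\,dt\Big|+\mathbb E\Big|\int\omega\,\mathcal A_\ell\sigma_u\,dt\Big|\le C\sqrt{\theta_\ell}.\tag{12}$$

*Step 3: conclusion.* Integrate (4) along $X$ and take expectations. Since $\rho_u=\pi(b)s_u$ and $\xi_t\sim\pi$, the bound (12) with $\omega=s_u$ gives

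$$\sum_\ell\mathbb E\int s_u\sum_v\rho_v\phi(G_{uv})\,dt\le C\sum_\ell\sqrt{\theta_\ell}.$$

We have $s_u\ge1/M_\delta$. Also $|G_{uv}|\le4\log M_\delta$, so $G_{uv}^2\le C\phi(G_{uv})$. Lemma 3 and (12) with $\omega=1$ now yield

$$\mathrm{Gap}\le\iota_T+\frac CL\sum_\ell\sqrt{\theta_\ell}.$$

Jensen's inequality and (11) finish the proof. ∎

## D Counterexamples

Clean tokens take the values $\pm1$ throughout.

### D.1 Proof of Proposition 2

Split the positions into pairs, on which the model acts independently. If the partner of a position is masked, the prediction is uniform. Otherwise, the second position of the pair agrees with the first with probability $3/4$, and the first agrees with the second with probability $1/4$.

Each prediction depends only on the partner, so the model is hollow and has bounded influence. When both positions are masked, each output token is uniform, as predicted. When one is masked, it is drawn from the current prediction. The model is therefore calibrated.

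The reveal times have the same law under $P$ and $Q$, and under $P$ they are independent of the output. So $\mathrm{KL}(Q\|P)$ is the mutual information between the reveal times and the output under $Q$. The two tokens of a pair agree with probability $3/4$ or $1/4$, according to the order. This gives $\log2-h(1/4)$ per pair. ∎

### D.2 Proof of Proposition 3

**(a)** Let $d_t^\ell(\cdot|x)$ have mean $m_tx^\ell$ with $m_t=1/\cosh t$. The relation $s_u=\sum_zw(z)d(z)$ shows that a flip has score

$$s=\coth t-m_t/\sinh t=\tanh t.$$

Flips occur at rate $s/2$, so $\mathcal A(m_tx^\ell)=-(m_t'+sm_t)x^\ell=0$. The network is thus calibrated. Its positions do not interact, so (A1) holds with $B$ independent of $L$.

The output is uniform by symmetry, so $P=U$ and

$$\mathrm{Gap}=\frac12\int_\delta^T(s\log s-s+1)\,dt.$$

The contribution of $[\delta,\delta+2]$ is positive and depends only on $\delta$.

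**(b)** Let $m\ge8/\varepsilon^2$, and choose $m$ disjoint nondegenerate closed intervals in $[\delta+1,\delta+2]$. The network acts independently on $m$ blocks of even length $n$, one for each interval, and we let $n\to\infty$. We describe the block associated with $[r,r']$.

*The code.* Put $\mathcal I(\beta)=\log2-h((1-\beta)/2)$. Choose $\varrho$ and a small $\gamma>0$ with

$$\mathcal I(e^{-r'})<\varrho<\mathcal I(e^{-r}-2\gamma).$$

Let $\mu$ be the empirical law of $\lceil e^{\varrho n}\rceil$ independent uniform codewords. The soft covering lemma [22] states that if the rate of a random code exceeds the mutual information of a memoryless channel, then the output law converges to the i.i.d. output law in expected total variation. Hence the noised law $\mu_t$ is $o(1)$-close to uniform at $t=r'$, and therefore at all $t\ge r'$.

*The network.* For $t\ge r$, use the LOO posterior of $\mu$. For $t<r$, the prediction on the first half of the block is the point mass at the $\ell$-th letter of the codeword nearest to $x^{-\ell}$, with ties broken by index. On the second half it is uniform.

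This network is hollow. To make it $C^1$, interpolate between the two rules on $[r,r+n^{-2}]$. With probability $1-o(1)$ no jump occurs there, so we may ignore this interval.

*An ideal process.* Draw a codeword $c\sim\mu$ and run the forward process from it on $[0,T]$, keeping the part on $[r,T]$. Continue backward below $r$ using the second rule, with the nearest codeword replaced by $c$. Given $c$, the token paths are independent of each other and of the other codewords. For $t\le r$, the mean of $X_t^\ell c^\ell$ is $e^{-t}$ on the first half and $e^{-r}e^{-(r-t)}$ on the second. The average of these is $e^{-r}\cosh(r-t)\ge e^{-r}$.

Apply Hoeffding's inequality on a fine fixed time grid and use the boundedness of the rates. With probability $1-o(1)$, the overlap $\langle X_t,c\rangle/n$ then stays above $e^{-r}-\gamma$ on $[\delta,r]$, and the path visits $O(n)$ states. Another codeword has overlap at least $e^{-r}-2\gamma$ with a given state with probability at most $e^{-n\mathcal I(e^{-r}-2\gamma)}$.

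By a union bound, with probability $1-o(1)$ the word $c$ remains the nearest codeword throughout, even after one position is deleted. So the sampler and the ideal process can be coupled to agree with probability $1-o(1)$. Fix codebooks for which all these errors tend to zero.

*Calibration.* The mean $\ell_1$ calibration error equals

$$\sup_{\|f\|_\infty\le1}\mathbb E\big\langle f(X_t),\,d_t^\ell(\cdot|X_t)-d_\delta^\ell(\cdot|X_\delta)\big\rangle,$$

so it may be computed under the ideal process, up to $o(1)$.

On the first half, the output is $c^\ell$ with probability $1-o(1)$. For $t\ge r'$ the denoiser is the posterior of $c^\ell$. For $t<r$ it is the point mass at $c^\ell$ with probability $1-o(1)$.

On the second half, the tokens evolve autonomously for $t<r$, where calibration is exact. For $t\ge r'$, the law of $X_r^\ell$ given $X_t=x$ is proportional in $b$ to

$$k_{t-r}(b,x^\ell)\sum_z\nu_t^\ell(z|x)k_r(z,b).$$

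The calibration error is thus a Lipschitz function of $\nu_t^\ell$, and it vanishes when $\nu_t^\ell$ is uniform. Since $\mu_t$ is close to uniform, so are its one-site conditionals on average, and hence so is $\nu_t^\ell$.

At any given time, all blocks but at most one therefore have error $o(1)$. We conclude that $\mathrm{Cal}^2\le4/m+o(1)\le\varepsilon^2$ for large $n$.

*The gap.* Let $O_t$ be the normalized overlap, on the second half, between $X_t$ and the codeword nearest to $X_\delta$. Put

$$V=O_r-e^{-(r-\delta)}O_\delta,\qquad c_0=\tfrac12e^{-\delta-2}(1-e^{-2}).$$

Under $Q$, the variable $V$ converges in probability to $e^{-r}(1-e^{-2(r-\delta)})\ge2c_0$. Under $P$, given $X_\delta$, it is an average of $n/2$ independent centered variables of range $2$. Hoeffding's inequality gives $P(V>c_0)\le e^{-c_0^2n/4}$.

By data processing, the block contributes at least $(1-o(1))c_0^2n/4-\log2$ to $\mathrm{KL}(Q\|P)$. Summing over the blocks gives $\mathrm{Gap}\ge c_0^2/5$ for large $n$. ∎
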